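# Spurious Harmonics of Moment Closures Near a Weakly Noisy Hopf Bifurcation in Planar Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed moment equations are used to predict how noise moves the onset of oscillations in neuronal networks. We ask at what frequency these equations begin to oscillate. For planar diffusions with quadratic drift and weak noise of amplitude $\sigma$, within $O(\sigma)$ of a Hopf point of frequency $\omega$, we derive a normal form for the closed equations at every fixed order. At second order, explicit coefficients decide, barring ties, whether the steady state stays stable, folds, or loses stability at frequency $\omega$ or $2\omega$. At a Hopf point of Chipman and Doiron's network, close to their example, the lognormal closure gives an early onset, but the attracting cycle has frequency $2\omega$. When the Hopf point is supercritical, the normal (cumulant-neglect) closure of every order $N\ge2$ has a Hopf bifurcation at frequency $N\omega$. For $N\ge3$ this occurs while the noiseless fixed point is still stable, and the leading-order advance grows linearly in $N$. For $N=3$ and all sufficiently large $N$, it is the first instability in this window.

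## 1. Introduction

Recurrent circuits are noisy, and they often operate near the onset of a rhythm. A convenient way to study both features is to write equations for a few moments of the firing rates, close them with an assumption about the next moment, and draw the bifurcation diagram of the resulting system. Chipman and Doiron [1] do this for an excitatory/inhibitory (E/I) network with a quadratic transfer function. They find numerically that a lognormal closure advances the Hopf bifurcation while a normal closure delays it, and they take the early onset as support for the lognormal closure.

This comparison presumes that the Hopf bifurcation of the closed equations is a displaced copy of the original one. We ask whether it is. Covariances rotate twice as fast as means, and $N$th cumulants rotate up to $N$ times as fast. All of these modes become neutral together at a Hopf point, so any of them might become unstable first.

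Touboul and Ermentrout [2] computed the zero-noise spectrum of second-order equations, which contains this degeneracy. Kuehn and Mölter [3] proposed classifying closures by their bifurcations, and did so for transcritical bifurcations in two network models. For monostable systems away from bifurcations, raising the order of a normal closure improves its weak-noise accuracy [4]. Schnoerr, Sanguinetti and Grima [5, 6] nevertheless found numerically that closures can oscillate spuriously, and that their range of validity can shrink with the order. Similar failures occur in quantum cumulant expansions [7], and stability conditions have been derived for truncated Vlasov hierarchies [8]. We know of no earlier result giving the frequency and threshold of a closure's instability near a noisy Hopf point.

We obtain both for planar quadratic drift and weak noise. Our tools are classical normal forms and averaging [9, 10]. The main observation is that closing the moments and passing to the normal form do not commute. Their commutator can be computed at every order, and it drives the instabilities at higher harmonics.

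Section 2 defines the model and the closures. Section 3 gives the normal form. Section 4 classifies second-order closures and treats the E/I network. Section 5 treats normal closures of all higher orders at a supercritical Hopf point. Section 6 describes the limits of the results. Proofs are in the appendices.

## 2. The Model and Its Closures

### 2.1. Quadratic drift

Consider a diffusion $r(t)\in\mathbb R^2$ with generator
$$\mathcal L=(f+\sigma^2f_1)\cdot\nabla+\tfrac12\sigma^2D:\nabla^2 .$$
Here $f,f_1,D$ are polynomials of degree at most two in $r$. Their coefficients depend smoothly on a parameter $\lambda$, and those of $f_1,D$ may also depend smoothly on $\sigma$.

The Gaussian equivalent model of [1], with $\sigma_E=\sigma_I=\sigma$, has this form. With inputs $u=Wr+\mu$ and $\alpha,\beta\in\{E,I\}$,
$$f_\alpha=\frac{u_\alpha^2-r_\alpha}{\tau_\alpha},\qquad D_{\alpha\beta}=\frac{4X_{\alpha\beta}u_\alpha u_\beta}{\tau_\alpha\tau_\beta}+O(\sigma^2),\tag{2.1}$$
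where $X_{EE}=X_{II}=1/2$ and $X_{EI}=\rho/2$. The affine term $f_1$ collects the mean of the squared noise and the Stratonovich correction.

Assume that $f$ has a fixed point $r^*(\lambda)$ with eigenvalues $\lambda\pm i\omega(\lambda)$, where $\omega=\omega(0)>0$. Let $q$ be an eigenvector for $\lambda+i\omega(\lambda)$, and choose $p$ with $p\cdot q=1$ and $p\cdot\bar q=0$. The dot product is bilinear. In the coordinate $\zeta=p\cdot(r-r^*)$, the quadratic part of the drift at $\lambda=0$ is
$$F=f_{20}\zeta^2+f_{11}\zeta\bar\zeta+f_{02}\bar\zeta^2 .$$
The substitution $\zeta\mapsto\zeta+G$ removes $F$ and leaves a resonant cubic term $\Gamma\zeta^2\bar\zeta$ [9], where
$$G=\frac{f_{20}\zeta^2-f_{11}\zeta\bar\zeta-\frac13f_{02}\bar\zeta^2}{i\omega},\qquad \Gamma=\frac i\omega\Big(f_{20}f_{11}-|f_{11}|^2-\tfrac23|f_{02}|^2\Big).$$
At $\lambda=\sigma=0$, put
$$\ell=\operatorname{Re}\Gamma,\qquad d=\tfrac12\,p\cdot D(r^*)\bar p .$$
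We assume $d>0$. The Hopf point is supercritical if $\ell<0$ and subcritical if $\ell>0$.

We work in the usual critical window,
$$\lambda=\sigma\Lambda,\qquad \zeta=\sqrt\sigma\,Z .$$

### 2.2. Moment closure

Record the cumulants of $Z$ in the formal series
$$K(x,y)=\log\langle e^{xZ+y\bar Z}\rangle=\sum K_{jk}x^jy^k,\qquad K_{kj}=\overline{K_{jk}} .$$
The variance is $v=K_{11}$. Write $K^{(n)}$ for the part of degree $n$, and $\Pi$ for truncation at degree $N$. For a polynomial $P(\zeta,\bar\zeta)$, define
$$\hat P=xP(\partial_x,\partial_y)+\text{c.c.},\qquad P[K]=xP(K_x,K_y)+\text{c.c.},\qquad X_P(K)=e^{-K}\hat Pe^K .$$
Here "c.c." conjugates the coefficients and exchanges $x$ and $y$.

The equations $\frac d{dt}\langle\varphi\rangle=\langle\mathcal L\varphi\rangle$ for polynomials of degree at most $N$ involve cumulants up to order $N+1$. A *closure of order $N\ge2$* expresses $K^{(N+1)}$ through the lower cumulants. We say it has *curvature* $H=h_{20}\zeta^2+h_{11}\zeta\bar\zeta+h_{02}\bar\zeta^2$ if
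$$K^{(N+1)}=\sqrt\sigma\,H[\Pi K]^{(N+1)}+O(\sigma).\tag{2.2}$$
We consider only closures of this form. Every $H$ occurs, since one may take the remainder to be zero.

The *normal closure* $K^{(N+1)}=0$ has $H=0$. The second-order *lognormal closure* assigns to means $m_\alpha$ and covariances $C_{\alpha\beta}$ the third cumulants
$$\frac{C_{\alpha\beta}C_{\alpha\gamma}}{m_\alpha}+\frac{C_{\alpha\beta}C_{\beta\gamma}}{m_\beta}+\frac{C_{\alpha\gamma}C_{\beta\gamma}}{m_\gamma}+\frac{C_{\alpha\beta}C_{\alpha\gamma}C_{\beta\gamma}}{m_\alpha m_\beta m_\gamma}.$$
This follows from Appendix D of [1]. (The mixed moments displayed in its Section 3.2 lack a square on $\langle r_Er_I\rangle$.) For positive rates it satisfies (2.2) with
$$H=\sum_\alpha\frac{p_\alpha}{2r^*_\alpha}(q_\alpha\zeta+\bar q_\alpha\bar\zeta)^2 .\tag{2.3}$$

From now on $K$ has degree at most $N$. Every statement concerns a fixed $N$, a fixed bounded set of $(K,\Lambda)$, and sufficiently small $\sigma$. Remainders are smooth in $(K,\Lambda,\sqrt\sigma)$. A steady state is *stable* if all its eigenvalues have negative real part, and *unstable* if one has positive real part.

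## 3. A Normal Form for the Closed Equations

Let $E=x\partial_x+y\partial_y$ and $J=i(x\partial_x-y\partial_y)$. The operator $J$ generates rotations of $Z$, and $\operatorname{Av}$ denotes the average of a vector field over them.

**Proposition 3.1.** *After a change of variables $K\mapsto K+O(\sqrt\sigma)$ and a rescaling of time by $1+O(\sigma)$, a closure of order $N$ and curvature $H$ becomes*
$$\dot K=\omega JK+\sigma Y(K,\Lambda)+O(\sigma^{3/2}),$$
$$Y=\Lambda EK+2d\,xy+\Pi X_{\Gamma\zeta^2\bar\zeta}(K)+\operatorname{Av}\hat F\,(H-G)[K]^{(N+1)} .\tag{3.1}$$
*The field $Y$ commutes with rotations. In its last two terms, each contribution of degree $n$ is a product of coefficients of $K$ whose degrees sum to $n+2$.*

The first three terms are the normal closure of the noisy Stuart–Landau oscillator. The last term would be missed by taking the normal form before closing the moments. It acts only on the highest cumulants.

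Call $h=j-k$ the *harmonic* of $x^jy^k$, and call $K$ *radial* if it depends only on $s=xy$. At a radial point, $DY$ splits into one block $\mathcal A_h$ for each harmonic.

**Proposition 3.2.** *At a radial point, the diagonal entry $A_{jk}$ of $DY$ belonging to $x^jy^k$, with $n=j+k$, satisfies*
$$\operatorname{Re}A_{jk}=n\Lambda+\ell v\big(n(n+1)+2jk\big)+\mathbf 1_{n=N}\,v\big(\operatorname{Re}T_{jk}(H)-\ell(N-1)(j-k)^2\big).\tag{3.2}$$
*Here $T_{jk}(H)=S_{jk}+\overline{S_{kj}}$ and*
$$S_{jk}=(j+1)\big[(jf_{20}+k\bar f_{11})(Nh_{11}+2k\bar h_{20})+2k(j+2)\bar f_{02}h_{02}\big].$$

Only $x^N$ has harmonic $N$, so $A_{N0}$ is an eigenvalue. This makes arbitrary orders accessible. The next lemma transfers information from $Y$ to the closed equations.

**Lemma 3.3.** *As $\sigma\to0$, every limit of steady states is a radial zero of $Y$. Conversely, take a compact arc of radial zeros $(K,\Lambda)$ along which the radial equations have full rank in $(K,\Lambda)$. It perturbs smoothly in $\sqrt\sigma$ to an arc of steady states. In both cases the Jacobian, in rescaled time, is similar to a direct sum of blocks $ih\omega+\sigma(\mathcal A_h+o(1))$. Along the arc the errors are $O(\sqrt\sigma)$, together with their derivatives.*

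## 4. Bifurcation Analysis at Second Order

For $N=2$, define
$$\begin{aligned}
a&=2\ell+\operatorname{Re}\big[2(f_{20}+\bar f_{11})(h_{11}+\bar h_{20})+6\bar f_{02}h_{02}\big],\\
c_0&=2a,\qquad c_1=2\ell,\\
c_2&=\ell+\operatorname{Re}\big[6f_{20}h_{11}+f_{11}(4h_{20}+2\bar h_{11})+4f_{02}\bar h_{02}\big],\\
e&=-\ell+2\operatorname{Re}\big[(f_{20}+\bar f_{11})h_{11}\big].
\end{aligned}$$

**Theorem 4.1.** *For a second-order closure of curvature $H$, the radial zeros of $Y$ with positive variance form the curve $\Lambda=-av-d/v$. On any compact arc of this curve, the corresponding steady states behave as follows for small $\sigma$.*

1. *If $\max(c_0,c_1,c_2)\le a$, they are stable.*
2. *Suppose the maximum exceeds $a$ and is attained only by $c_h$. Suppose also that $v_*=\sqrt{d/(c_h-a)}$ is interior to the arc. Then stability is lost exactly once as $v$ increases, at*
$$\lambda=-\sigma c_h\sqrt{\frac d{c_h-a}}+O(\sigma^{3/2}).\tag{4.1}$$
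*This is a fold if $h=0$, and a Hopf bifurcation of frequency $h\omega+O(\sigma)$ if $h=1$ or $2$.*
3. *If moreover $h=2$ and $ec_2<0$, then for each fixed $\Lambda$ slightly above $-c_2v_*$ there is an attracting cycle of period $\pi/\omega+O(\sigma)$.*

The shift (4.1) is of order $\sigma$, although the noise enters the equations as $\sigma^2$. Since $c_1$ does not depend on the closure, an onset at the correct frequency moves in the direction of $-\ell$ whenever $\ell\ne0$. So if two closures give Hopf shifts (4.1) of opposite signs, at least one has the wrong frequency.

The normal closure has $a=2\ell$, $(c_0,c_1,c_2)=(4\ell,2\ell,\ell)$ and $e=-\ell$. If $\ell<0$, it loses stability at
$$\lambda=+\sigma\sqrt{|\ell|d}+O(\sigma^{3/2}),\tag{4.2}$$
and has an attracting cycle of frequency near $2\omega$ just beyond. If $\ell>0$, it folds at $\lambda=-\sigma\sqrt{8\ell d}+O(\sigma^{3/2})$.

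The choice $H=G$ gives $a=2\ell$ and $(c_0,c_1,c_2)=(4\ell,2\ell,3\ell)$. For $\ell<0$ this closure has a stable steady state throughout the window. That is the behavior one would want, since the supercritical noisy Stuart–Landau oscillator relaxes to a unique stationary law for every $\Lambda$ [11, 12].

### 4.1. The E/I network

The bifurcation study in [1] uses $(W_{EE},W_{EI},W_{IE},W_{II})=(2,-2.75,4,-3.5)$, $\tau_E=6$, $\tau_I=20$ and $\rho=1/2$. The Jacobian of (2.1) has zero trace when $40u_E=13+21u_I$. Take the Hopf point $u=(17/20,1)$. Its inputs $\mu=(2.155,1.61)$ are close to their example $\mu=(2,1.52)$.

With $\nu=\sqrt{91/96}$, we have $\omega=2\nu/5$, $q=(1+i\nu,1)$ and $p=(-\frac i{2\nu},\frac12+\frac i{2\nu})$. Substitution in (2.1) and (2.3) gives
$$f_{20}=-\tfrac{347}{480}-\tfrac{i\nu}{105},\qquad f_{11}=\tfrac{37}{48}+\tfrac{i\nu}{21},\qquad f_{02}=-\tfrac{11}{480}-\tfrac{22i\nu}{105},$$
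$$h_{20}=\tfrac{1089}{1156}+\tfrac{6436i\nu}{26299},\qquad h_{11}=\tfrac12-\tfrac{1384i\nu}{1547},\qquad h_{02}=-\tfrac{511}{1156}+\tfrac{6436i\nu}{26299}.$$
Thus $\ell=421/4032$, and this Hopf point is subcritical. For the lognormal closure, the exact values round to
$$a=-0.0073,\qquad (c_0,c_1,c_2)=(-0.0145,\ 0.2088,\ 1.2838),\qquad e=-0.1534 .$$
Parts 2 and 3 of Theorem 4.1 apply with $h=2$. Using $d\approx0.004709$ and $\partial\lambda/\partial\mu_E\approx0.08114$, the onset moves to smaller $\mu_E$ by about $0.96\,\sigma$. The direction agrees with [1]. The cycle, however, is a rotation of the covariance ellipse, and has half the period of the network's Hopf mode.

The same network has supercritical Hopf points at stronger input. At $u=(11/8,2)$, with $q_I=1$, we find $\omega^2=107/240$, $f_{20}\approx-0.6156-0.0677i$ and $f_{11}\approx0.5604-0.0798i$. Hence $\ell\approx-0.0167$, and the next section applies.

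## 5. Closures of Higher Order

One might hope to remove the spurious cycle by keeping more cumulants. At a supercritical point, this raises the spurious frequency and widens the unstable range.

**Theorem 5.1.** *Let $\ell<0$, and take the normal closure of order $N\ge3$. There is a number $\theta_N>0$, depending only on $N$, with*
$$(N-1)^2-4<\theta_N^2\le(N-1)^2-3,$$
*for which the following hold for small $\sigma$.*

1. *The field $Y$ has a branch of radial zeros that matches the linear theory, $v\sim d/|\Lambda|$, as $\Lambda\to-\infty$. The corresponding steady state has a Hopf bifurcation of frequency $N\omega+O(\sigma)$ at*
$$\lambda_N=-\theta_N\,\sigma\sqrt{|\ell|d}+O(\sigma^{3/2}).$$
2. *Suppose $N=3$ or $N\ge N_0$, where $N_0$ depends only on $f$. For any fixed $L$, this steady state is stable when $-L\sigma\le\lambda<\lambda_N$.*
3. *Fix a compact set of $(K,\Lambda)$ on which $v>0$ and*
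$$\Lambda\ge-\sqrt{|\ell|d\,\big((N-1)^2-4\big)} .$$
*Every steady state in this set whose moments up to order $N$ come from a probability distribution is unstable.*
4. *Fix $\Lambda$ slightly above $-\theta_N\sqrt{|\ell|d}$, and fix $\varepsilon,B>0$. Some solution starting within $\varepsilon$ of the steady state in part 1 reaches $|K_{N0}|>B$ in time $O(1/\sigma)$.*

Part 4 says that the instability does not saturate on the scale of the window. Together with (4.2), the first thresholds are as follows.

| Order $N$ | Frequency | Limit of $\lambda/(\sigma\sqrt{\lvert\ell\rvert d})$ |
|---|---|---|
| 2 | $2\omega$ | $+1$ |
| 3 | $3\omega$ | $-1$ |
| 4 | $4\omega$ | $-\sqrt{343/62}\approx-2.35$ |
| 5 | $5\omega$ | $-\sqrt{2058/167}\approx-3.51$ |

These constants are the same for every system of Section 2 with $\ell<0$.

The mechanism is visible in (3.2). The cubic nonlinearity damps the top harmonic at rate $N(N+1)|\ell|v$. The last term of (3.1) amplifies it at rate $N^2(N-1)|\ell|v$, which is larger for every $N\ge3$.

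## 6. Limits of the Results

### 6.1. The noise is weak and the order is fixed

We give no explicit bound on how small $\sigma$ must be, and the bound may depend on $N$. In particular, the theorems do not identify the curves computed in [1] at $\sigma=0.25$ and $0.5$. At the subcritical point above, our analysis gives a fold for the normal closure, and does not reproduce the delay reported there.

### 6.2. Intermediate orders might fail earlier

For $4\le N<N_0$, we have not excluded an instability in another harmonic before $\lambda_N$. Parts 1, 3 and 4 of Theorem 5.1 hold for every $N\ge3$.

### 6.3. The theorems concern the closed equations

We treat two variables and quadratic drift, near one Hopf point. We make no claim about large excursions of the stochastic network. Its sample paths may well oscillate before the noiseless threshold.

## 7. Conclusion

For weakly noisy planar quadratic systems, a Hopf bifurcation of the closed moment equations need not continue the Hopf bifurcation of the drift. It may be an instability of the highest retained cumulant, at a multiple of the true frequency. The frequency at a computed Hopf point is therefore worth checking before the shift is interpreted. At a supercritical point, higher normal closures enlarge the unstable range, while the second-order closure with curvature $G$ has no such instability in the window.

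## Appendix A. Derivation of the Normal Form

### A.1. Proof of Proposition 3.1

Put $\delta=\sqrt\sigma$, and rescale time so that $\omega(\lambda)=\omega$. Apply $\mathcal L$ to $e^{xZ+y\bar Z}$, average, and divide by $e^K$. A drift $P$ then contributes $X_P(K)$ to $\dot K$.

For quadratic $P$ we have $X_P(K)=\hat PK+P[K]$. The operator $\hat P$ lowers degree by one, and any term of $P[K]$ containing $K^{(n)}$ has degree at least $n$. Write $\tilde X_P=\Pi X_P$ and $\mathcal B(P,Q)(K)=\hat P\,Q[K]^{(N+1)}$. By (2.2), the closed system is
$$\dot K=\omega JK+\delta\tilde X_F+\delta^2\big(\Lambda EK+\Sigma+\mathcal B(F,H)\big)+O(\delta^3).$$
Here $\Sigma=\frac12(xp+y\bar p)\cdot D(r^*)(xp+y\bar p)$, so $\operatorname{Av}\Sigma=2d\,xy$.

Use the bracket $[U,V]=DV\cdot U-DU\cdot V$. On $e^K$, the field $X_P$ acts as the linear operator $\hat P$. Applying $\hat Q\hat P-\hat P\hat Q$ to $e^{xZ+y\bar Z}$ therefore gives
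$$[X_P,X_Q]=X_{[P,Q]} .$$
For the linear drift $\Omega=i\omega\zeta$, we have $X_\Omega=\omega JK$ and $[\Omega,G]=F$. Since $J$ preserves degree, $[X_\Omega,\tilde X_G]=\tilde X_F$. Pulling back by the time-$\delta$ flow of $\tilde X_G$ thus removes the term of order $\delta$. It adds $\frac12[\tilde X_G,\tilde X_F]$ at order $\delta^2$.

The difference $X_G-\tilde X_G$ starts in degree $N+1$ with $G[K]^{(N+1)}$. By the degree observations above,
$$\Pi\,DX_F\cdot(X_G-\tilde X_G)=\mathcal B(F,G).$$
The same holds with $F$ and $G$ exchanged, so
$$[\tilde X_G,\tilde X_F]=\tilde X_{[G,F]}-\mathcal B(F,G)+\mathcal B(G,F).$$
The map $\mathcal B$ is real-bilinear and commutes with rotations. Hence
$$\mathcal B(F,G)+\mathcal B(G,F)=[X_\Omega,\mathcal B(G,G)],$$
which has average zero. Also, the coefficients of $\zeta^2\bar\zeta$ in $DF\cdot G$ and $DG\cdot F$ are $\Gamma$ and $-\Gamma$. Consequently
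$$\tfrac12\operatorname{Av}[\tilde X_G,\tilde X_F]=\tilde X_{\Gamma\zeta^2\bar\zeta}-\operatorname{Av}\mathcal B(F,G).$$

A polynomial field with zero average lies in the range of $[X_\Omega,\cdot\,]$. A second change of variables, of size $\delta^2$, therefore replaces the term of order $\delta^2$ by its average. This gives (3.1). The statement about degrees follows from the definition of $\mathcal B$ and from
$$X_{\Gamma\zeta^2\bar\zeta}(K)=\Gamma x\big(K_{xxy}+K_{xx}K_y+2K_{xy}K_x+K_x^2K_y\big)+\text{c.c.}\qquad\square\tag{A.1}$$

### A.2. Proof of Proposition 3.2

By the degree count, only the part $vxy$ of $K$ contributes to a diagonal entry. Linearizing (A.1) gives
$$v\big[\Gamma j(j+2k+1)+\bar\Gamma k(k+2j+1)\big],$$
whose real part is $\ell v(n(n+1)+2jk)$.

For $j+k=N$, the derivative of $H[K]$ at $K=xy$ in the direction $x^jy^k$ is
$$(Nh_{11}+2k\bar h_{20})x^{j+1}y^k+(N\bar h_{11}+2jh_{20})x^jy^{k+1}+2kh_{02}x^{j+2}y^{k-1}+2j\bar h_{02}x^{j-1}y^{k+2}.$$
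After applying $\hat F$, the coefficient of $x^jy^k$ is $T_{jk}(H)$. Averaging leaves diagonal entries unchanged.

For $H=G$, we find $\operatorname{Re}S_{jk}=\ell(j+1)(jN-2k^2)$. Adding the same expression with $j$ and $k$ exchanged gives
$$\operatorname{Re}T_{jk}(G)=\ell(N-1)(j-k)^2 .\qquad\square\tag{A.2}$$

### A.3. Proof of Lemma 3.3

Split the steady-state equation into its radial and nonradial parts, and divide the radial part by $\sigma$. At $\sigma=0$, the nonradial equation is $JK=0$, and $J$ is invertible on the nonzero harmonics. The radial equation is then $Y=0$. This proves the claim about limits, and the implicit function theorem gives the perturbed arc.

The Jacobian is $\omega J+\sigma(DY+O(\sqrt\sigma))$. The eigenvalues $ih\omega$ of $\omega J$ are semisimple and separated. The perturbed spectral projections are therefore smooth, and differ from the harmonic projections by $O(\sigma)$. Restricting to their ranges gives the stated blocks. $\square$

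We use the Hopf theorem in the following form [13]. Suppose a simple pair of eigenvalues crosses the imaginary axis transversally at $\pm i\omega_0$, and no other integer multiple of $i\omega_0$, including zero, is an eigenvalue. Then periodic orbits of limiting frequency $\omega_0$ bifurcate.

## Appendix B. The Second-Order Case

We prove Theorem 4.1. Write $K=zx+\bar zy+\frac12wx^2+vxy+\frac12\bar wy^2$. By (A.1), the degree count and rotational symmetry, the equation $K'=Y$ has the form
$$\begin{aligned}
z'&=\Lambda z+\Gamma(|z|^2z+2vz+w\bar z),\\
v'&=2(\Lambda v+d+av^2+e|w|^2)+O(|z|^2),\\
w'&=2(\Lambda+\hat cv)w+O(|z|^2).
\end{aligned}$$
Formula (3.2) for $A_{11}$ and $A_{20}$ identifies $a$, and shows that $\operatorname{Re}\hat c=c_2$.

To identify $e$, note that (A.1) contributes $2\ell|w|^2$ to $v'$. The terms of $H[K]^{(3)}$ containing $|w|^2$ are $h_{11}|w|^2x^2y+\text{c.c.}$ The last term of (3.1) therefore contributes
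$$4\operatorname{Re}\big[(f_{20}+\bar f_{11})(h_{11}-if_{11}/\omega)\big]|w|^2 .$$
The two contributions sum to $2e|w|^2$.

The radial zeros satisfy $\Lambda=-av-d/v$. The radial equation has full rank there, since its $\Lambda$-derivative is $2v$. The growth rate in harmonic $h$ is a positive multiple of
$$\Lambda+c_hv=(c_h-a)v-d/v .$$
This is always negative if $c_h\le a$. Otherwise it changes sign once, transversally, and the largest $c_h$ changes sign first. If $h=0$, then $a>0$ and $\Lambda(v)$ has a nondegenerate maximum at $v_*$. If $h\ne0$, then $d\Lambda/dv=c_h-c_0>0$ there. Lemma 3.3 and the Hopf theorem give parts 1 and 2.

For part 3, put $w=|w|e^{2i\vartheta}$ and $z=z_1e^{i\vartheta}$. The equations for $(z_1,v,|w|)$ have the equilibrium
$$z_1=0,\qquad v=-\Lambda/c_2,\qquad e|w|^2=(c_2-a)v^2-d .$$
Just above threshold, $v-v_*$ has the sign of $-c_2$, which is the sign of $e$. So $|w|^2$ is small and positive.

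The Jacobian in $(v,|w|)$ has trace $2(c_0-c_2)v<0$ and determinant $-8ec_2|w|^2>0$. The $z_1$ block decouples. It is stable for small $|w|$, because $\Lambda+c_1v=(c_1-c_2)v<0$.

In the full system, $\dot\vartheta=\omega+O(\sigma)$. The return map over $0\le\vartheta\le2\pi$ is the identity plus $2\pi\sigma/\omega$ times the field just studied, with error $O(\sigma^{3/2})$. By the implicit function theorem it has a locally unique fixed point, which is attracting. Uniqueness makes the resulting orbit invariant under $(\vartheta,z_1)\mapsto(\vartheta+\pi,-z_1)$. This map leaves $K$ unchanged, so the period is $\pi/\omega+O(\sigma)$. $\square$

## Appendix C. The *N*th Case

We prove Theorem 5.1. Put $M=\lfloor N/2\rfloor$ and $m=(N-1)^2-2$. For $H=0$ and $j+k=N$, formula (3.2) becomes
$$\operatorname{Re}A_{jk}=N(\Lambda+m|\ell|v)-(4N-2)jk\,|\ell|v .\tag{C.1}$$

### C.1. The radial equations

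Let $K=R(s)$ and $\psi=R'$. We first show that the last term of (3.1) vanishes. We have $G[K]=\psi^2G[s]$, which contains only odd degrees. This settles odd $N$. For $N=2M$, its part of degree $N+1$ is a multiple of $s^{M-1}G[s]$. The derivative of $G[\,\cdot\,]$ at $s$ in the direction $s^M$ is $2Ms^{M-1}G[s]$. So the term is a multiple of $T_{MM}(G)$, which is real by definition and zero by (A.2).

By (A.1), the equation $Y=0$ now reads
$$\Lambda\psi+d+\ell\big[s(\psi''+3\psi\psi'+\psi^3)+2(\psi'+\psi^2)\big]=0\pmod{s^M}.\tag{C.2}$$
For $\Lambda<0$ and $v>0$, put
$$\kappa=\frac{|\ell|v}{|\Lambda|},\qquad \psi(s)=v\,b(-\kappa vs),\qquad b(\xi)=1+\sum_{j=1}^{M-1}b_j\xi^j .$$
Let subscripts denote coefficients, with $b_M=0$. Then (C.2) is equivalent to
$$\frac{|\ell|d}{\Lambda^2}=\kappa(1+2\kappa-2\kappa^2b_1)\tag{C.3}$$
and, for $1\le j<M$,
$$b_j=\frac{(b^3)_{j-1}+\kappa^2(j+1)(j+2)b_{j+1}-\frac12(3j+4)\kappa\,\big((b-1)^2\big)_j}{1+(3j+4)\kappa}.\tag{C.4}$$
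Write $g(\kappa)$ for the right side of (C.3) along a solution of (C.4).

### C.2. The branch and its Hopf point

If $M=1$, then $b_1=0$. If $M=2$, then $b_1=1/(1+7\kappa)$. In both cases the solution is unique, and $g'>0$ for all $\kappa>0$.

Now let $M\ge3$ and $0<\kappa\le\bar\kappa=(54M(M-1))^{-1/2}$. Note that $\bar\kappa\le1/18$. Also $1/m<\bar\kappa$, since $m\ge4M(M-1)-1$. Use the submultiplicative norm $|b|=\sum|b_j|12^{-j}$.

On the ball $|b-1|\le\frac14$, the three terms of (C.4) have total norm at most
$$\tfrac1{12}\big(\tfrac54\big)^3+\tfrac29\cdot\tfrac14+\tfrac12\big(\tfrac14\big)^2<\tfrac14 .$$
Their total Lipschitz constant is at most
$$\tfrac14\big(\tfrac54\big)^2+\tfrac29+\tfrac14<\tfrac78 .$$
So (C.4) has a unique solution in this ball, smooth in $\kappa$. Since $|b_2|\le36$, we get
$$b_1=\frac{1+6\kappa^2b_2}{1+7\kappa}\in(0,2).$$

Applying $\kappa\partial_\kappa$ multiplies each of the three $\kappa$-dependent factors in (C.4) by a number of modulus at most 2. Hence $|\kappa\partial_\kappa b|\le8\cdot\frac12=4$, and $|\kappa\partial_\kappa b_1|\le48$. It follows that $g'\ge1-108\kappa^2>0$.

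For every $M$, we have obtained a branch extending past $\kappa=1/m$, along which $d\Lambda/d\kappa>0$. As $\kappa\to0$, (C.3) gives $\Lambda\to-\infty$ and $v|\Lambda|\to d$. At fixed $\Lambda$, the pair $(\kappa,b)$ is a coordinate system on radial polynomials with $v>0$. Equation (C.4) is nondegenerate in $b$, and $g'\ne0$. Thus $\mathcal A_0$ is invertible along the branch.

By (C.1), $\operatorname{Re}A_{N0}=N|\Lambda|(m\kappa-1)$. This crosses zero transversally at $\kappa=1/m$, where $\Lambda^2=\theta_N^2|\ell|d$ with
$$\theta_N^2=\frac1{g(1/m)}=\frac{m^3}{m^2+2m-2b_1}.$$
Since $b_1\ge0$, we have $\theta_N^2>m-2$. The bound $\theta_N^2\le m-1$ is equivalent to $2b_1(m-1)\le m(m-2)$. This holds for $N=3$, where $b_1=0$. It also holds for $N\ge4$, where $m\ge7$ and $b_1<2$. The explicit values of $b_1$ give the table in Section 5.

By Lemma 3.3, the crossing persists as a simple pair of eigenvalues near $\pm iN\omega$. Zero is not an eigenvalue, and higher multiples of this frequency lie beyond the spectrum. The Hopf theorem proves part 1.

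### C.3. Stability before the threshold

For part 2, it suffices to show that every block $\mathcal A_h$ with $|h|<N$ is stable when $0<\kappa\le1/m$.

*The case $N=3$.* Here $K=vxy$ and $|\Lambda|\ge2|\ell|v$. The blocks $h=0,\pm2$ are scalars with negative real part by (3.2). The block $h=1$ has basis $x,x^2y$, and its diagonal entries have real parts at most $-4|\ell|v$ and $-20|\ell|v$. By (A.1), its off-diagonal entries are $2\Gamma$ and $(2\Gamma+\bar\Gamma)v^2$.

A diagonal similarity makes both off-diagonal entries equal to a number $\beta$ with
$$\beta^2=2v^2\big[(2\ell+i\operatorname{Im}\Gamma)^2-\ell^2\big].$$
The quantity $(\operatorname{Re}\sqrt\xi)^2=(|\xi|+\operatorname{Re}\xi)/2$ is nondecreasing in $\operatorname{Re}\xi$. Hence $(\operatorname{Re}\beta)^2\le8\ell^2v^2$. Since $8<4\cdot20$, the Hermitian part of the block is negative definite. The block $h=-1$ is its conjugate.

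*The case of large $N$.* Below, $C$ denotes constants depending only on $F$ and $\omega$. Put $\epsilon=N\kappa$. For large $N$ we have $\epsilon\le2/N\le1/24$. Use the norm
$$\|U\|=\sum|U_{jk}|\varrho^{j+k},\qquad\varrho^2=N/v .$$
It is submultiplicative and invariant under rotations. On polynomials of degree at most $n$, a derivative has norm at most $n/\varrho$. The bound $|b-1|\le\frac14$ gives
$$\|\psi-v\|\le3v\epsilon,\qquad\|K_x\|,\|K_y\|\le2v\varrho,\qquad\|K_{xx}\|,\|K_{xy}\|,\|K_{yy}\|\le2v .$$

Write $DY=\Lambda E+\mathcal Q+\mathcal S$, where $\mathcal Q$ and $\mathcal S$ come from the last two terms of (3.1). If $U$ is homogeneous of degree $n$, then (A.1) gives
$$\|\mathcal QU\|\le C\big(n^3\varrho^{-2}+n^2v+nv^2\varrho^2\big)\|U\|\le CnNv\|U\|.\tag{C.5}$$
Every degree occurring in $\mathcal QU$ is at least $\max(1,n-2)\ge n/3$.

The range of $\mathcal S$ lies in degree $N$. On inputs of degree below $N$, only $\psi-v$ contributes to $\mathcal S$, by the degree count. For such inputs,
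$$\|\mathcal SU\|\le CN^3v\epsilon\|U\|\le CN^2v\|U\|.\tag{C.6}$$

Suppose $\mathcal A_hU=\eta U$ with $U\ne0$, $|h|<N$ and $\operatorname{Re}\eta\ge0$. Split $U=U_<+U^{(N)}$. Since $|\eta-n\Lambda|\ge n|\Lambda|$, the equations of degree below $N$ and (C.5) give
$$\|U_<\|\le CN\frac v{|\Lambda|}\|U\|\le C\epsilon\|U\|.$$
For large $N$, it follows that $U^{(N)}\ne0$ and $\|U_<\|\le C\epsilon\|U^{(N)}\|$.

Now $U^{(N)}$ is a multiple of a single monomial $x^jy^k$, with $jk\ge N-1$. The equation of degree $N$, together with (C.5) and (C.6), gives
$$|\eta-A_{jk}|\le CN^2v\epsilon\le CNv .$$
But (C.1) gives $\operatorname{Re}A_{jk}\le-(4N-2)(N-1)|\ell|v$. These bounds contradict $\operatorname{Re}\eta\ge0$ once $N\ge N_0$. Lemma 3.3 proves part 2.

### C.4. The other steady states

For part 3, compactness and Lemma 3.3 reduce the claim to showing that $\operatorname{Re}A_{N0}>0$ at every limit of such steady states. For $\Lambda\ge0$, this follows from (C.1). For $\Lambda<0$, we have $\Lambda^2\le(m-2)|\ell|d$, and we must show that $\kappa>1/m$.

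If $N\le5$, the solution of (C.4) is unique and $g$ is increasing on $(0,\infty)$. The claim then follows from (C.3) and $\theta_N^2>m-2$.

If $N\ge6$, write $e^{R(s)}=\sum I_js^j/(j!)^2$. Then $I_1=v$, $I_2$ and $I_3$ are limits of the retained moments $\langle|Z|^{2j}\rangle$. Jensen's inequality gives $I_3\ge v^3>0$. Multiplying (C.2) by $e^R$ and comparing coefficients gives
$$|\Lambda|v+|\ell|I_2=d,\qquad|\Lambda|I_2+|\ell|I_3=2dv .$$
Thus $I_2<2dv/|\Lambda|$, and therefore
$$\kappa>\frac{|\ell|d}{\Lambda^2+2|\ell|d}\ge\frac1m .$$

### C.5. Absence of saturation

The polynomials fixed by rotation through $2\pi/N$ are those of the form $K=R(s)+wx^N+\bar wy^N$. They form an invariant subspace for $Y$. Since $N+2<2N$, the degree count shows that $Y$ is affine in $(w,\bar w)$ there. By rotational symmetry, $w$ does not enter the equation for $R$, and
$$w'=A_{N0}w$$
holds exactly.

Keep $R$ at its steady value and start from a small $w\ne0$. Above threshold, $|w|$ exceeds $2B$ after a finite time. In the rotating frame, and in the slow time $\sigma t$, the closed system is $K'=Y+O(\sqrt\sigma)$ on bounded sets. Gronwall's inequality on this finite interval proves part 4. $\square$
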